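\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\z}{{\bf z}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}

\title{Generalization Bounds for Domain Adaptation\\ without Ghost Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the entropy-based generalization bound of Zhang, Zhang and Ye for domain adaptation with multiple sources. The usual proofs of such bounds draw a second sample and exchange its points with those of the first. Ours uses the training sample alone. We attach a sign to each term of the empirical risk, integrate out the points with a minus sign, and average over the signs. The result is exactly half of the centered empirical risk.

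This identity, the inequalities of Jensen and Markov, and the estimate $\cosh x\le e^{x^2/2}$ prove the bound in less than a page. No condition on the sample sizes is needed, the prefactor is $2$ instead of $8$, and the exponent is nine times as large. The bound for combined source and target data is a special case. We also show that the two parameters of the original statement have to be linked, as they are in the original proof.
\end{abstract}

\section{Introduction}

A generalization bound limits the probability that some function in a given class has an empirical risk far from its expected risk. Since the work of Vapnik and Chervonenkis \cite{VC71}, such bounds have usually been assembled from three parts. A symmetrization inequality brings in an independent copy of the data, called the \emph{ghost sample}. A complexity measure then reduces the class to finitely many functions, and a deviation inequality controls each of them \cite{Pollard84,Vaart96,Mendelson03}.

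In domain adaptation, a learner is trained on \emph{source domains} and evaluated on a \emph{target domain} with another distribution \cite{BenDavid10,Crammer08,Mansour09}. Zhang, Zhang and Ye \cite{ZZY} studied two forms of this problem: learning from several weighted sources, and learning from a combination of source and target data. They rebuilt all three parts for each form. Their main result \cite[Theorem 5.1]{ZZY} bounds the gap between the weighted source risk and the target risk in terms of an integral probability metric and a uniform entropy number. Here we prove that result by a simpler argument.

\subsection{Overview of Main Results}

The proof has two steps:
\begin{itemize}
\item an identity that writes the centered empirical risk as an average of signed sums of the sample;
\item the standard estimate for the exponential moment of a signed sum, applied to a finite cover.
\end{itemize}
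The simplification lies in the first step. It replaces the ghost sample, the exchange of points between two samples, and the splitting of the doubled sum. The proof quotes no symmetrization or concentration inequality.

We obtain the bound of \cite{ZZY} (Theorem \ref{thm:ZZY}) from a stronger inequality (Theorem \ref{thm:main}). Because no points are exchanged, the same argument also applies to dependent samples (Theorem \ref{thm:dep}).

\subsection{Organization of the Paper}

Sections \ref{sec:setup} and \ref{sec:quantities} fix the notation. Section \ref{sec:MS} states the bounds for multiple sources, and Section \ref{sec:ST} specializes them to combined source and target data. Section \ref{sec:prior} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes. The whole of the main argument is in Appendix \ref{app:main}. The other two appendices derive its consequences.

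\section{Problem Setup}\label{sec:setup}

Throughout, $\F$ is a nonempty class of measurable functions, defined on all the domains and taking values in $[a,b]$, where $a<b$. In applications its members are the losses $({\bf x},{\bf y})\mapsto\ell(g({\bf x}),{\bf y})$ of the hypotheses $g$. We follow the usual convention, tacit in \cite{ZZY}, that suprema over $\F$ are measurable. This is automatic when $\F$ is countable.

\subsection{Domain Adaptation with Multiple Sources}

There are $K$ source domains $\mathcal{Z}^{(S_1)},\dots,\mathcal{Z}^{(S_K)}$ and a target domain $\mathcal{Z}^{(T)}$. Expectations under their distributions are written $\E^{(S_k)}$ and $\E^{(T)}$. The learner receives $N_k\ge1$ points from the $k$-th source, all points being independent. Weights $w_1,\dots,w_K\ge0$ with $\sum_kw_k=1$ are fixed in advance.

We list all the points as $\z_1,\dots,\z_N$, where $N=\sum_kN_k$, and put $c_i=w_k/N_k$ when $\z_i$ comes from the $k$-th source. The weighted empirical risk and the quantity to be bounded are
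\[
\E^{(S)}_{\bf w}f:=\sum_{i=1}^Nc_if(\z_i),
\qquad
\Delta:=\sup_{f\in\F}\big|\E^{(S)}_{\bf w}f-\E^{(T)}f\big|.
\]
Note that $\sum_ic_i=1$. We also write
\[
V:=\sum_{i=1}^Nc_i^2=\sum_{k=1}^K\frac{w_k^2}{N_k}
=\frac{\sum_kw_k^2\prod_{j\ne k}N_j}{\prod_kN_k}.
\]
The last expression is the form in which $V$ appears in \cite{ZZY}.

\subsection{Domain Adaptation Combining Source and Target Data}\label{sec:setupST}

Here the learner has $N_S$ points from a single source and $N_T$ points from the target, again all independent. For $\tau\in[0,1)$, the empirical risk is
\[
\E_\tau f:=\frac{\tau}{N_T}\sum_{n=1}^{N_T}f(\z_n^{(T)})+\frac{1-\tau}{N_S}\sum_{n=1}^{N_S}f(\z_n^{(S)}).
\]
This is the previous setting with $K=2$, $S_1=T$, $S_2=S$ and ${\bf w}=(\tau,1-\tau)$.

\section{Integral Probability Metric and Uniform Entropy Number}\label{sec:quantities}

The bounds involve two quantities. One compares the domains, and the other measures the size of $\F$.

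\subsection{Integral Probability Metric}

\begin{definition}
The integral probability metric \cite{Muller97} between two domains, and its weighted version for multiple sources, are
\[
D_\F(S,T):=\sup_{f\in\F}\big|\E^{(S)}f-\E^{(T)}f\big|,
\qquad
D:=\sum_{k=1}^Kw_kD_\F(S_k,T).
\]
\end{definition}

Since $\sum_ic_i\E f(\z_i)=\sum_kw_k\E^{(S_k)}f$, the triangle inequality gives
\begin{equation}\label{eq:D}
\Big|\sum_{i=1}^Nc_i\E f(\z_i)-\E^{(T)}f\Big|\le D\qquad\text{for all }f\in\F.
\end{equation}

\subsection{Uniform Entropy Number}

\begin{definition}
Given points $\z_1,\dots,\z_N$ and $r>0$, a set $\Lambda\subset\mathbb{R}^N$ is an $r$-cover of $\F$ if for every $f\in\F$ there is an $h\in\Lambda$ with
\[
\sum_{i=1}^Nc_i|f(\z_i)-h_i|\le r.
\]
Let $\cN(r)$ be the supremum, over all choices of the points in their respective domains, of the least size of an $r$-cover. The uniform entropy number is $\ln\cN(r)$.
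\end{definition}

\begin{remark}\label{rem:cover}
This is the weighted $\ell_1$ distance defined in \cite[Section 4.1.1]{ZZY}. The proofs in \cite{ZZY}, and the sequel \cite{ZZFY}, use instead the average of this distance over two samples. The resulting uniform covering number is at least $\cN(r)$, because the two samples may coincide. Requiring the centers to come from $\F$, or the balls to be open, can also only increase it. So $\cN(r)$ is at most the number $\cN_1^{\bf w}(\F,r,2N)$ of \cite{ZZY} under each of these conventions.
\end{remark}

\section{Learning Process of Domain Adaptation with Multiple Sources}\label{sec:MS}

In this section, we state the main inequality and recover the bound of \cite{ZZY} from it. We then turn to convergence and to dependent samples.

\subsection{Generalization Bounds}

\begin{theorem}\label{thm:main}
For all sample sizes, all weights and all $r,t>0$,
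\begin{equation}\label{eq:main}
\Pr\{\Delta>D+2r+t\}\le2\,\cN(r)\exp\Big\{-\frac{t^2}{2(b-a)^2V}\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}.

To compare this with \cite[Theorem 5.1]{ZZY}, let $\xi>D$, $\xi':=\xi-D$ and $\epsilon\in(0,1)$, and put
\[
R:=\Big(32(b-a)^2V\,\big(\ln\cN(\xi'/8)-\ln(\epsilon/8)\big)\Big)^{1/2}.
\]
That theorem asserts that $\Delta\le D+R$ with probability at least $1-\epsilon$, provided that $\prod_kN_k\ge8(b-a)^2/(\xi')^2$. Its proof derives the tail bound
\begin{equation}\label{eq:old}
\Pr\{\Delta>\xi\}\le8\,\cN(\xi'/8)\exp\Big\{-\frac{(\xi')^2}{32(b-a)^2V}\Big\}
\end{equation}
and then defines $\epsilon$ to be the right-hand side, which amounts to the relation $\xi'=R$. The next theorem contains both forms of the result.

\begin{theorem}\label{thm:ZZY}
The following hold for all sample sizes, all weights and all $\xi>D$.
\begin{enumerate}
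\item[(i)] We have
\[
\Pr\{\Delta>\xi\}\le2\,\cN(\xi'/8)\exp\Big\{-\frac{9(\xi')^2}{32(b-a)^2V}\Big\}.
\]
In particular, \eqref{eq:old} holds.
\item[(ii)] For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\Delta\le D+\frac{\xi'+R}{4}.
\]
The right-hand side is at most $D+R$ whenever $\xi'\le3R$, and it equals $D+R/2$ in the case $\xi'=R$ of \cite{ZZY}.
\end{enumerate}
Both parts remain valid if $\cN(\xi'/8)$ is replaced throughout by a larger number, such as $\cN_1^{\bf w}(\F,\xi'/8,2N)$.
\end{theorem}

Each part is a substitution in \eqref{eq:main} (see Appendix \ref{app:cor}).

\begin{remark}\label{rem:link}
The printed statement of \cite[Theorem 5.1]{ZZY} does not mention the relation between $\xi$ and $\epsilon$ that its proof imposes. With no relation at all, the statement would be false.

To see this, let $K=1$, let the source and the target be uniform on $[0,1]$, and let $[a,b]=[0,1]$. Fix $\rho\in(0,1]$. Let $\F$ consist of the constant $\rho/2$ and the functions $\rho{\bf 1}_A$, where $A$ is a finite union of intervals with rational endpoints. Then $D=0$. Every sample lies in sets $A$ of arbitrarily small measure, so $\Delta=\rho$ always. The constant function alone is an $r$-cover for every $r>\rho/2$. Hence, for fixed $\xi>4\rho$ and fixed $\epsilon$, we have $R=(32\ln(8/\epsilon)/N)^{1/2}$. For large $N$ the sample-size condition holds, and yet $\Delta>D+R$ with probability one.

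The same example shows that the coefficient $2$ of $r$ in \eqref{eq:main} cannot be lowered.
\end{remark}

\subsection{Asymptotic Convergence and Rate of Convergence}

Suppose that, as the sample sizes grow, $V\to0$ and $V\ln\cN(r)\to0$ for each fixed $r>0$. Taking $r=t=\eta/3$ in \eqref{eq:main} shows that $\Pr\{\Delta>D+\eta\}\to0$ for every $\eta>0$.

For a given entropy and confidence level, the deviation $t$ is proportional to $\sqrt V$. The Cauchy--Schwarz inequality gives $V\ge1/N$, with equality exactly when $w_k=N_k/N$ for all $k$. This is the choice of weights identified in \cite{ZZY}.

\subsection{Dependent Samples}

Given two independent copies of a sample, exchanging their $i$-th points preserves the joint law only if $\z_i$ is independent of the other points. Our proof uses no such invariance. It needs only the conditional mean of $f(\z_i)$ given the other points, and so it also yields the following statement (see Appendix \ref{app:dep}).

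\begin{theorem}\label{thm:dep}
Let $\F$ be countable, and let $\z_1,\dots,\z_N$ have an arbitrary joint distribution on their domains. Suppose that there are constants $d_1,\dots,d_N$ such that, for all $i$ and all $f\in\F$,
\[
\big|\E\{f(\z_i)\mid\z_j,\ j\ne i\}-\E^{(T)}f\big|\le d_i\quad\text{almost surely}.
\]
Then \eqref{eq:main} holds with $D$ replaced by $\sum_ic_id_i$.
\end{theorem}

For independent points one may take $d_i=D_\F(S_k,T)$ when $\z_i$ comes from the $k$-th source, and then $\sum_ic_id_i=D$.

\section{Learning Process of Domain Adaptation Combining Source and Target Data}\label{sec:ST}

By Section \ref{sec:setupST}, this setting needs no separate argument. Since $D_\F(T,T)=0$, we have the following.

\begin{corollary}\label{cor:ST}
Theorems \ref{thm:main} and \ref{thm:ZZY} hold with
\[
\Delta=\sup_{f\in\F}\big|\E_\tau f-\E^{(T)}f\big|,\qquad
D=(1-\tau)D_\F(S,T),\qquad
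V=\frac{\tau^2}{N_T}+\frac{(1-\tau)^2}{N_S},
\]
where $\cN$ is formed with the weights $\tau/N_T$ and $(1-\tau)/N_S$.
\end{corollary}

This contains \cite[Theorem 6.1]{ZZY}, with $\xi$ and $\epsilon$ again related as in its proof.

\section{Prior Works}\label{sec:prior}

The proof in \cite{ZZY} adapts the scheme of Vapnik and Chervonenkis \cite{VC71} and Pollard \cite{Pollard84}. It first proves a Hoeffding-type inequality by a martingale argument. It then selects a worst function and passes to a ghost sample by Chebyshev's inequality, which is where the sample-size condition arises. Finally, it exchanges points at random and covers the class on the doubled sample. Another familiar route, used in \cite{ZZY} for the Rademacher bounds, combines ghost-sample symmetrization of the mean with McDiarmid's inequality. We do not revisit those bounds.

The shortest earlier route known to us is the exponential-moment argument, carried out for weighted sums by Kuznetsov and Mohri \cite[Theorem 1]{KM18}. Their theorem concerns time series and sequential covering numbers. For independent data, the same argument with the classical symmetrization lemma \cite[Lemma 2.3.1]{Vaart96} gives \eqref{eq:main}, so we claim no novelty for the constants. The covering step in Appendix \ref{app:main} is the same as theirs, and is the computation behind the finite-class lemma of Massart \cite{Massart00}.

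The difference is in how the signed sum is reached. That argument introduces a ghost sample and applies Jensen's inequality. It inserts signs by the invariance of the joint law under exchanges. It then splits the doubled sum by a second convexity inequality and identifies the laws of the two halves. The recent elementary proofs of relative deviation bounds by Portier \cite{Portier26} also use a ghost sample and exchanges. Here all of this is replaced by the identity \eqref{eq:identity} and one use of Jensen's inequality. The table lists what each proof needs besides a cover and an exponential estimate for a single sum.

\begin{center}
\begin{tabular}{lccc}
\hline
 & \cite{ZZY} & Route of \cite{KM18} & This paper\\
\hline
Ghost sample & yes & yes & no\\
Invariance under exchanges & yes & yes & no\\
Splitting or covering of a doubled sum & yes & yes & no\\
Chebyshev step and sample-size condition & yes & no & no\\
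Jensen's inequality for the supremum & no & yes & yes\\
Identity \eqref{eq:identity} & no & no & yes\\
\hline
\end{tabular}
\end{center}

The identity has close relatives. Conditioning on a random subset of the coordinates is a standard device in decoupling \cite{PG99,Vershynin}. Conditioning on the coordinates of one sign is a classical way to compare $\sum_iY_i$ with $\sum_is_iY_i$ for independent \emph{centered} vectors $Y_i$ \cite[Chapter 1]{PG99}. In \eqref{eq:identity} the summands are not centered, and the average over the signs produces the centering. Closest in form is a lemma of Wang and Mao \cite[Lemma 4.1]{WM23}, which expresses the expected generalization error of an algorithm as twice a signed average over one column of a doubled sample. One may view \eqref{eq:identity} as a pointwise analogue that needs no doubled sample. We have not seen it used to prove uniform deviation bounds, although so elementary an identity may have been noticed before.

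For dependent data, Dagan, Daskalakis, Dikkala and Jayanti \cite{DDDJ19} prove uniform convergence under a weak-dependence condition. Theorem \ref{thm:dep} does not replace their results or those of \cite{KM18}, since it pays for dependence with an additive term.

\section{Conclusion}\label{sec:conclusion}

In this paper, we proved the entropy-based bounds of \cite{ZZY} for both forms of domain adaptation from one averaging identity and one exponential estimate. The argument uses neither a ghost sample nor a condition on the sample sizes. Independence enters only through the conditional means of single terms.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume that $\cN(r)<\infty$. Subtracting $(a+b)/2$ from every $f$ changes none of $\Delta$, $D$ and $\cN(r)$, so we may also assume that $|f|\le B:=(b-a)/2$. For $s\in\{-1,1\}^N$, put
\[
X_s(f):=\sum_{i=1}^Ns_ic_if(\z_i),\qquad M_s:=\sup_{f\in\F}|X_s(f)|.
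\]
Let $\E_s$ integrate out the points $\z_i$ with $s_i=-1$, holding the others fixed. Let $\Av$ denote the average over the $2^N$ sign vectors $s$.

\medskip
\noindent\emph{Step 1: averaging.}
The $i$-th term of $\E_sX_s(f)$ is $c_if(\z_i)$ if $s_i=1$, and $-c_i\E f(\z_i)$ if $s_i=-1$. Each case occurs for half of the sign vectors, so
\begin{equation}\label{eq:identity}
\sum_{i=1}^Nc_i\big(f(\z_i)-\E f(\z_i)\big)=2\Av\E_sX_s(f).
\end{equation}
By \eqref{eq:D}, it follows that $\Delta-D\le2\Av\E_sM_s$. For $\lambda>0$, Jensen's inequality for the average $\Av\E_s$ and the relation $\E\,\E_s=\E$ now give
\begin{equation}\label{eq:jensen}
\E\,e^{\lambda(\Delta-D)/2}\le\E\Av\E_s\,e^{\lambda M_s}=\E\Av e^{\lambda M_s}.
\end{equation}

\noindent\emph{Step 2: covering.}
Fix the sample and an $r$-cover $\Lambda$ with $|\Lambda|\le\cN(r)$. Truncating its coordinates to $[-B,B]$ leaves it a cover, so we may assume that $|h_i|\le B$ for all $h\in\Lambda$. For every $s$ we have $M_s\le r+\max_{h\in\Lambda}|\sum_is_ic_ih_i|$. Bound the maximum of the exponentials by their sum, and use $e^{|x|}\le e^x+e^{-x}$ and $\cosh x\le e^{x^2/2}$. This gives
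\begin{equation}\label{eq:cover}
\Av e^{\lambda M_s}
\le2e^{\lambda r}\sum_{h\in\Lambda}\prod_{i=1}^N\cosh(\lambda c_ih_i)
\le2\,\cN(r)\,e^{\lambda r+\lambda^2B^2V/2}.
\end{equation}
The last expression does not depend on the sample. By Markov's inequality, \eqref{eq:jensen} and \eqref{eq:cover},
\[
\Pr\{\Delta-D>2r+t\}\le2\,\cN(r)\,e^{-\lambda t/2+\lambda^2B^2V/2}.
\]
For $\lambda=t/(2B^2V)$ the exponent is $-t^2/(8B^2V)=-t^2/(2(b-a)^2V)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ZZY}}\label{app:cor}

Take $r=\xi'/8$ in \eqref{eq:main}. We may assume that $\cN(r)<\infty$.

For (i), take $t=3\xi'/4$. Then $D+2r+t=\xi$ and $t^2/2=9(\xi')^2/32$.

For (ii), take $t=R/4$. Then $2r+t=(\xi'+R)/4$, and the right-hand side of \eqref{eq:main} is
\[
2\,\cN(r)\exp\Big\{-\frac{R^2}{32(b-a)^2V}\Big\}=2\,\cN(r)\cdot\frac{\epsilon}{8\,\cN(r)}\le\epsilon.
\]

Inequality \eqref{eq:main} remains true with a larger number in place of $\cN(r)$, and the same substitutions then prove the last assertion. \hfill$\blacksquare$

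\section{Proof of Theorem \ref{thm:dep}}\label{app:dep}

Follow Appendix \ref{app:main} with $D:=\sum_ic_id_i$, and let $\E_s$ be the conditional expectation given the points $\z_j$ with $s_j=1$. If $s_i=1$, the $i$-th term of $\E_sX_s(f)$ is still $c_if(\z_i)$. If $s_i=-1$, the conditioning involves only points other than $\z_i$. By the tower property, the term is then within $c_id_i$ of $-c_i\E^{(T)}f$. Averaging over $s$ and using $\sum_ic_i=1$, we get
\[
\big|\E^{(S)}_{\bf w}f-\E^{(T)}f-2\Av\E_sX_s(f)\big|\le D\quad\text{almost surely}.
\]
As $\F$ is countable, $\Delta-D\le2\Av\E_sM_s$ almost surely. The conditional form of Jensen's inequality gives \eqref{eq:jensen}. Step 2 does not use the law of the sample, so the rest of the proof is unchanged. \hfill$\blacksquare$

\end{document}
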